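# OPTIMAL COORDINATED MOTIONS OF TWO AGENTS BY ROLLING A DISK ALONG A LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of two theorems of Hu, Prandini, and Sastry. They concern agents in an obstacle-free plane that must stay a distance $R$ apart, and whose starting and final positions are separated by more than $R$. The main one describes the piecewise $C^2$ maneuvers of least weighted energy for two agents with positive weights. We view the relative motion from a line on which the forbidden disk rolls. The energy then becomes a constant plus three nonnegative terms, which vanish together for exactly one maneuver in each homotopy type. This identity gives existence, uniqueness within each type, and the explicit solution, with no variational analysis and no prior knowledge of shortest paths around a disk. The other theorem, the classification of the maneuvers of $n$ agents by pure braids, follows from an explicit homeomorphism.

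**Key words.** cooperative motion planning, obstacle problem, sum of squares, braids.

**AMS subject classifications.** 49K30, 93C85, 20F36.

## 1. Introduction

Several agents are to travel between prescribed positions in a plane during a given time interval, and no two of them may come closer than $R$. The cost of a joint maneuver is a weighted sum of the energies of the agents. Hu, Prandini, and Sastry [6] studied this problem in connection with air traffic control and robotics. They showed that the homotopy types of conflict-free maneuvers correspond to pure braids [6, Theorem 2.5], and they solved the optimization problem for two agents [6, Theorem 3.6]. We regard the latter as the main theorem, and we prove both.

The two-agent proof in [6] uses a tilt operator and a variational argument to reduce the problem to that of one agent avoiding a disk. It then passes from energy to length by the Cauchy–Schwarz inequality, and accepts on geometric grounds that the shortest path consists of two tangents and an arc. The reduction can be shortened by König's classical splitting of kinetic energy, as is done for a squared-acceleration cost by Kamm, Terpin, and D'Andrea [7]. The substance of the theorem is therefore the problem of the disk.

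There are several approaches to that problem. One can appeal to the existence and regularity of shortest paths around obstacles; see [1, Section 2.2] and the references there. One can construct a Lagrange multiplier and prove that an associated quadratic form is nonnegative, as [7] does for its cost. (For the sum of the path lengths, a different cost again, see [8].) The simplest complete argument known to us is folklore. After setting aside the unobstructed case and fixing an orientation, one cuts a competing path where it crosses the rays through the two points of tangency. One then bounds the three lengths separately, applies Cauchy–Schwarz, and examines equality in all four estimates.

Our proof replaces these estimates by one change of variables, the *rolling operator*, which turns the constrained problem into the minimization of energy among free curves. It works directly with energy and treats all homotopy types, obstructed or not, in the same way. It also gives the exact excess cost of every competitor. The ideas behind the operator are old. It is a system of Fermi coordinates along the expected solution, and its effect is related to the fact that projection onto a convex set in nonpositive curvature does not increase length [4, Proposition II.2.4]. The cutting argument is its closest relative. Our contribution is the resulting identity (3.8) and the proof built on it.

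The classification is derived in [6] for $R=0$ and asserted for $R>0$. That rescaling bridges the gap is well known; for related homotopy equivalences see [5, Lemma 2.6] and [2]. We only observe that the rescaling can be chosen to be a homeomorphism fixing the endpoints, which leaves no homotopy inverse to check.

Section 2 contains the classification and Section 3 the two-agent theorem. The two sections are logically independent, and neither uses a result of [6]. Section 4 closes with the limits of the method.

## 2. Classification of conflict-free maneuvers

Identify the plane with $\mathbb C$, and let $T=[t_0,t_f]$ and $n\ge2$. For $x\in\mathbb C^n$ put
$$\delta(x)\triangleq\min_{j<k}|x_j-x_k|,\qquad X_R\triangleq\{x\in\mathbb C^n:\delta(x)>R\}.$$
Fix $R>0$ and $\mathbf a,\mathbf b\in X_R$. A *maneuver* is a continuous map $\alpha:T\to\mathbb C^n$ with $\alpha(t_0)=\mathbf a$ and $\alpha(t_f)=\mathbf b$. Let $\mathbf P(R,\mathbf a,\mathbf b)$ be the set of maneuvers with values in $X_R$. Two members of a set of maneuvers have the same *type* if one can be deformed continuously into the other within that set.

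A pure braid is the family of graphs of the components of a path in $X_0$, and an isotopy of braids is a deformation of the path. Thus the pure braid group $\mathbf{PB}_n$ is by definition the set of types of $\mathbf P(0,\mathbf a,\mathbf a)$, with concatenation as its product [3].

**THEOREM 2.1** (Classification). *The inclusion $\mathbf P(R,\mathbf a,\mathbf b)\subset\mathbf P(0,\mathbf a,\mathbf b)$ induces a bijection of types, and these types are in one-to-one correspondence with the elements of $\mathbf{PB}_n$.*

*Proof.* Let $f(d)=\max\{d,\,R+\varepsilon d\}$, with $\varepsilon>0$ so small that $f$ fixes $\delta(\mathbf a)$ and $\delta(\mathbf b)$. Then $f$ is a homeomorphism of $(0,\infty)$ onto $(R,\infty)$. Since $\delta(\lambda x)=\lambda\delta(x)$ for $\lambda>0$, the map
$$\Phi(x)\triangleq\frac{f(\delta(x))}{\delta(x)}\,x$$
is a homeomorphism of $X_0$ onto $X_R$; its inverse is given by the same formula with $f^{-1}$. It fixes $\mathbf a$ and $\mathbf b$, so $\alpha\mapsto\Phi\circ\alpha$ induces a bijection from the types of $\mathbf P(0,\mathbf a,\mathbf b)$ to those of $\mathbf P(R,\mathbf a,\mathbf b)$. As $\Phi(x)$ is a positive multiple of $x$, linear interpolation joins $\alpha$ to $\Phi\circ\alpha$ in $\mathbf P(0,\mathbf a,\mathbf b)$. Hence the inclusion induces the inverse bijection.

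A complex line through $\mathbf a$ and $\mathbf b$ has only finitely many points outside $X_0$, so there is a path in $X_0$ from $\mathbf b$ to $\mathbf a$. Appending it maps the types of $\mathbf P(0,\mathbf a,\mathbf b)$ to $\mathbf{PB}_n$, and appending its reverse gives the inverse map. $\square$

For optimization, [6] uses instead the set $\mathbf P'$ of piecewise $C^2$ maneuvers with $\delta(\alpha(t))\ge R$ for all $t$.

REMARK 1. The set $\mathbf P'$ has the same types. To see this, let $\mathbf Q=\mathbf P'\cap\mathbf P(R,\mathbf a,\mathbf b)$. Multiplication by $1+s(t-t_0)(t_f-t)$, for $0\le s\le1$, preserves both $\mathbf P'$ and $\mathbf Q$, and for $s=1$ it sends $\mathbf P'$ into $\mathbf Q$. So $\mathbf Q\subset\mathbf P'$ induces a bijection of types.

Next, any deformation in $\mathbf P(R,\mathbf a,\mathbf b)$ is uniformly continuous and has compact image in the open set $X_R$. Its polygonal interpolant on a fine enough time grid is therefore a deformation in $\mathbf Q$. Linear interpolation joins each maneuver to its polygon within $\mathbf P(R,\mathbf a,\mathbf b)$, and within $\mathbf Q$ if the maneuver lies in $\mathbf Q$. So $\mathbf Q\subset\mathbf P(R,\mathbf a,\mathbf b)$ also induces a bijection of types.

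## 3. Optimal conflict-free maneuvers for two agents

### 3.1. Formulation

Let $n=2$, and let the priorities $\mu_1,\mu_2>0$ have sum $1$. For a curve $x:T\to\mathbb C$ write $J(x)=\frac12\int_T|\dot x|^2\,dt$. The problem is to
$$\text{minimize } J_\mu(\alpha)\triangleq\mu_1J(\alpha_1)+\mu_2J(\alpha_2)\ \text{ over } \alpha\in\mathbf P', \tag{3.1}$$
either globally or within one type. Only maneuvers of finite energy matter, and these are absolutely continuous.

Let $\bar x$ denote the motion with constant velocity and the same endpoints as an absolutely continuous curve $x$. The derivative of $x-\bar x$ has integral zero, so
$$J(x)=J(\bar x)+J(x-\bar x). \tag{3.2}$$

Introduce the centroid $c=\mu_1\alpha_1+\mu_2\alpha_2$ and the relative position $z=\alpha_1-\alpha_2$. Then
$$\alpha_1=c+\mu_2z,\qquad \alpha_2=c-\mu_1z,\qquad J_\mu(\alpha)=J(c)+\mu_1\mu_2J(z). \tag{3.3}$$
The curve $c$ is unconstrained between its fixed endpoints. The curve $z$ runs from $p=a_1-a_2$ to $q=b_1-b_2$ subject to $|z|\ge R$.

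Write $z=re^{i\theta}$, with $\theta$ continuous and $\theta(t_0)$ a fixed argument of $p$. Denote the endpoint values by $(r_0,\theta_0)$ and $(r_f,\theta_f)$, and call $\Theta=\theta_f-\theta_0$ the *turning angle*. Its possible values form a coset of $2\pi\mathbb Z$, so it is constant under deformations. Conversely, two maneuvers with the same $\Theta$ are joined in $\mathbf P'$ by interpolating $(c,r,\theta)$ linearly. Thus fixing a type means fixing $\theta_f$, which we now do.

### 3.2. The rolling operator

Put $\psi_0=\arccos(R/r_0)$ and $\psi_f=\arccos(R/r_f)$, both less than $\pi/2$. The intervals
$$I_0=[\theta_0-\psi_0,\ \theta_0+\psi_0],\qquad I_f=[\theta_f-\psi_f,\ \theta_f+\psi_f]$$
parametrize the arcs of the circle $|z|=R$ that are visible from $p$ and from $q$. Let $K$ be a shortest closed interval meeting both. If $|\Theta|\le\psi_0+\psi_f$, then $K$ is a single point. Otherwise it is the gap between $I_0$ and $I_f$. For $s\in\mathbb R$, let $\kappa(s)$ be the point of $K$ nearest to $s$.

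**DEFINITION 3.1** (Rolling operator $\mathcal U$). *For $r>0$ and $\theta\in\mathbb R$,*
$$\mathcal U(r,\theta)\triangleq re^{i(\theta-\varphi)}+iR\varphi,\qquad\text{where }\varphi=\kappa(\theta).$$

Along a maneuver we write $\varphi(t)=\kappa(\theta(t))$ and $w(t)=\mathcal U(r(t),\theta(t))$. These functions are absolutely continuous, because $\kappa$ is Lipschitz. The first property of $\mathcal U$ is that it never increases speed outside the disk.

**PROPOSITION 3.2.** *For almost every $t$, either $\dot\varphi=0$ or $\theta=\varphi$, and*
$$|\dot z|^2=|\dot w|^2+(r^2-R^2)\,\dot\varphi^2. \tag{3.4}$$

*Proof.* Take an interior time at which $r$, $\theta$, and $\varphi$ are differentiable. If $\dot\varphi=0$, differentiating $w=e^{-i\varphi}z+iR\varphi$ gives $\dot w=e^{-i\varphi}\dot z$. If $\dot\varphi\ne0$, then $\varphi$ has no extremum at this time, so its value is interior to $K$. Then $\varphi=\theta$ at all nearby times. Hence $\dot w=\dot r+iR\dot\varphi$, whereas $|\dot z|^2=\dot r^2+r^2\dot\varphi^2$. $\square$

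The second property is that $\mathcal U$ can be inverted where we need it.

**PROPOSITION 3.3.** *The operator $\mathcal U$ maps $\Omega\triangleq\{(r,\theta):r>0,\ |\theta-\kappa(\theta)|<\pi/2\}$ bijectively onto the half-plane $\operatorname{Re}w>0$. The inverse is continuous and is determined by*
$$\varphi=\kappa(\operatorname{Im}w/R),\qquad re^{i(\theta-\varphi)}=w-iR\varphi,\qquad |\theta-\varphi|<\pi/2. \tag{3.5}$$

*Proof.* For $\varphi\in K$, whether $\kappa(s)=\varphi$ depends only on the sign of $s-\varphi$. The last two relations in (3.5) force $\theta-\varphi$ and $\operatorname{Im}w/R-\varphi$ to have the same sign. In their presence, the first relation is therefore equivalent to $\varphi=\kappa(\theta)$. So (3.5) says exactly that $(r,\theta)\in\Omega$ and $\mathcal U(r,\theta)=w$. It has no solution if $\operatorname{Re}w\le0$. If $\operatorname{Re}w>0$, it has exactly one, which depends continuously on $w$. $\square$

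### 3.3. The optimal maneuver

All maneuvers of the chosen type give curves $w$ with the same endpoints $w_0=\mathcal U(r_0,\theta_0)$ and $w_f=\mathcal U(r_f,\theta_f)$, and hence the same $\bar w$. Since $K$ meets $I_0$, we have $|\theta_0-\kappa(\theta_0)|\le\psi_0$, with equality if $K$ is not a point. The same holds at $t_f$. Therefore $(r_0,\theta_0)$ and $(r_f,\theta_f)$ lie in $\Omega$, and
$$\operatorname{Re}\bar w\ge R\ \text{ on }T,\quad\text{with equality throughout if $K$ is not a point.} \tag{3.6}$$

Let $(r^*,\theta^*)$ be the preimage of $\bar w$ in $\Omega$. By (3.5), the curve $z^*=r^*e^{i\theta^*}$ is
$$z^*=e^{i\varphi^*}(\bar w-iR\varphi^*),\qquad \varphi^*=\kappa(\operatorname{Im}\bar w/R). \tag{3.7}$$
It is piecewise smooth and satisfies $r^*\ge\operatorname{Re}\bar w\ge R$. By Proposition 3.3, $(r^*,\theta^*)$ runs from $(r_0,\theta_0)$ to $(r_f,\theta_f)$. Thus $z^*$ is an admissible relative motion of the chosen type.

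**THEOREM 3.4** (Optimal conflict-free 2-maneuvers). *Let $n=2$, $\mu_1,\mu_2>0$, $\mu_1+\mu_2=1$, and $|p|,|q|>R$.*

(i) *Each type of $\mathbf P'$ contains exactly one maneuver of least energy, namely*
$$\alpha_1^*=\bar c+\mu_2z^*,\qquad \alpha_2^*=\bar c-\mu_1z^*.$$

(ii) *If $|\Theta|\le\psi_0+\psi_f$, then $z^*$ goes from $p$ to $q$ with constant velocity. Otherwise it moves with constant speed along a tangent from $p$ to the circle $|z|=R$, then along the circle through the angle $|\Theta|-\psi_0-\psi_f$ in the sense of $\Theta$, and then along a tangent to $q$.*

(iii) *The global solutions of (3.1) are exactly the maneuvers in* (i) *with $|\Theta|\le\pi$. There are two if $p$ and $q$ point in opposite directions, and one otherwise.*

*Proof.* (i) By (3.3), (3.4), and (3.2), every finite-energy maneuver of the chosen type satisfies
$$J_\mu(\alpha)=J(\bar c)+\mu_1\mu_2J(\bar w)\;+\;J(c-\bar c)+\mu_1\mu_2J(w-\bar w)+\frac{\mu_1\mu_2}{2}\int_T(r^2-R^2)\dot\varphi^2\,dt. \tag{3.8}$$
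The first two terms depend only on the type, and the last three are nonnegative.

All three vanish for $\alpha^*$. Indeed, $c=\bar c$ and $w=\bar w$. At almost every time with $\dot\varphi^*\ne0$ we have $\theta^*=\varphi^*$, and $K$ is not a point, so $r^*=\operatorname{Re}\bar w=R$ by (3.6).

Conversely, if the three terms vanish for $\alpha$, then $c=\bar c$ and $w=\bar w$. Hence $r\cos(\theta-\varphi)=\operatorname{Re}\bar w>0$ on $T$. By continuity, $\theta-\varphi$ never leaves the interval $(-\pi/2,\pi/2)$ in which it starts. So $(r,\theta)$ stays in $\Omega$, and $z=z^*$ by Proposition 3.3.

(ii) If $K$ is a point, (3.7) is affine in $t$. Otherwise $\bar w=R+is(t)$ with $s$ affine, and $s/R$ crosses $K$ from the side of $\theta_0$ to the side of $\theta_f$. While $s/R\in K$, formula (3.7) reads $z^*=Re^{is/R}$. Before and after, $\varphi^*$ is constant and $z^*$ moves on the tangent at $Re^{i\varphi^*}$. The speed is $|\dot s|$ throughout.

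(iii) Suppose that some type has $|\Theta|\le\psi_0+\psi_f$. It is then the only type with $|\Theta|\le\pi$, and by (3.2) its $z^*$ has less energy than any other curve from $p$ to $q$. If there is no such type, then by (ii) every $z^*$ has energy $L^2/(2(t_f-t_0))$, where
$$L=\sqrt{r_0^2-R^2}+\sqrt{r_f^2-R^2}+R\,(|\Theta|-\psi_0-\psi_f).$$
This is strictly increasing in $|\Theta|$. Finally, the coset of turning angles meets $[-\pi,\pi]$ once, unless it contains both $\pi$ and $-\pi$. $\square$

To recover the wording of [6, Theorem 3.6], let $v=\mu_1(a_1-b_1)+\mu_2(a_2-b_2)$. Translating both destinations by $v$ leaves $p$, $q$, and $z^*$ unchanged, and replaces $\bar c$ by the constant $c_0=c(t_0)$. The optimal maneuver for the translated data is therefore $\gamma_1^*=c_0+\mu_2z^*$, $\gamma_2^*=c_0-\mu_1z^*$. By (ii) and (iii), $\gamma_1^*$ is the constant-speed motion along the shorter of the two tangent constructions around the disk of center $c_0$ and radius $\mu_2R$, or along the segment if it is unobstructed. Since $\bar c(t)=c_0-\frac{t-t_0}{t_f-t_0}v$, we get
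$$\alpha_j^*(t)=\gamma_j^*(t)-\frac{t-t_0}{t_f-t_0}\,v,\qquad j=1,2,$$
which is formula (3.9) of [6]. Part (i) also proves the uniqueness within every type that is stated in [6, Section 3.5].

EXAMPLE 1. Let $R=1$, $p=2$, $q=-2$, $\theta_0=0$, and $\Theta=\pi$. Then $K=[\pi/3,2\pi/3]$, and the rolled endpoints are $w_0=1+i(\pi/3-\sqrt3)$ and $w_f=1+i(2\pi/3+\sqrt3)$. Their distance $2\sqrt3+\pi/3$ is the length of the optimal relative path. Its mirror image, with $\Theta=-\pi$, gives the other global solution.

### 3.4. A mechanical analogy

The following picture explains the name of $\mathcal U$ and plays no part in the proof. Regard the forbidden disk as a wheel, with the plane of $z$ attached to it. As $\varphi$ varies, the rigid motions $z\mapsto e^{-i\varphi}z+iR\varphi$ roll the wheel without slipping along the road $\operatorname{Re}w=R$. The rule $\varphi=\kappa(\theta)$ keeps the spoke through $z$ perpendicular to the road, until the wheel reaches a stop at either end of $K$. A taut string wrapped around the wheel is laid out straight on the road. The last term of (3.8) is the energy wasted by circling the wheel at a radius larger than $R$.

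## 4. Conclusions and future directions

The optimal two-agent maneuver of each type is the preimage of a constant-velocity motion under the rolling operator, and (3.8) measures exactly how much any other maneuver of that type loses. The braid classification reduces to the case of point agents by a radial homeomorphism.

We have not revisited the necessary conditions of [6] for three or more agents, or its multi-legged maneuvers. For $n\ge3$, with weights summing to $1$ and $c=\sum_j\mu_j\alpha_j$, one still has
$$J_\mu(\alpha)=J(c)+\sum_{j<k}\mu_j\mu_kJ(\alpha_j-\alpha_k).$$
Applying Section 3 to each pair gives an explicit lower bound for the energy in terms of the pairwise turning angles. The optimal relative motions of different pairs need not be compatible, however, so this does not solve the problem. It would be interesting to find encounters of three agents for which a single change of variables plays the role of $\mathcal U$.
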